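# Logarithmic regret of IMED-KD in communicating MDPs: A short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the analysis of `IMED-KD`, the algorithm of Saber, Pesquerel, Maillard and Talebi (2023) for average-reward Markov Decision Processes (MDPs) with known transitions and unknown rewards. Their main theorem bounds a visit count attached to sub-optimal policies, and their logarithmic regret bound is deduced from it. We show that the theorem is false as printed: in a two-state MDP, this count grows linearly. We prove the theorem, with the same right-hand side, once each count is read at the end of the last episode in which its policy is selected. We also prove the regret bound in its original form. The argument rests on one pathwise inequality, and its only concentration tool is Hoeffding's maximal inequality. It gives explicit constants and removes the $\sqrt{\log T}$ term from the original bounds.

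**Keywords:** Average-reward Markov decision process, known dynamics, logarithmic regret, IMED

## 1. Introduction

A learner who knows the transitions of an MDP can treat stationary policies as the arms of a bandit. The gain of each policy is then a known convex combination of the unknown mean rewards. Saber et al. (2023) build `IMED-KD` on this observation. It selects a policy by an Indexed Minimum Empirical Divergence (IMED) rule and keeps it until all its frequently recurrent state-action pairs have been sampled.

Their main result (Theorem 13) and the ensuing regret bound (Equation (4)) are derived through seven families of exceptional times and a boundary crossing theorem for exponential families (Maillard, 2018). We ask: *how much of this machinery do the guarantees of `IMED-KD` require?*

**Contributions** We show that a single integrable random variable, which depends only on the reward samples, caps the count of a sub-optimal policy whenever that policy is selected (Lemma 7). Its expectation is bounded by an elementary integral (Lemma 8). These two lemmas replace both the exceptional times and the boundary crossing theorem.

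We do not prove Theorem 13 literally, because it is false (Section 6). Its count includes visits made by other policies after the sub-optimal one was last selected. We prove the statement in which these later visits are left out, and we prove Equation (4) unchanged (Theorem 4 and Corollary 5). The original paper defines the empirical best policy in two different ways. We follow the definition used in its proof, and show that the other can cause linear regret.

**Related work** We know of no other proof of the guarantees of `IMED-KD`. The original one follows the analysis of unimodal bandits by Saber et al. (2021), which also relies on boundary crossing and has a $\sqrt{\log T}$ term. From these two papers we keep the comparison of the selected index with those of the empirical best policy and of an improving neighbor. From Saber et al. (2023) we also keep three ideas: passing from a gain to its most underestimated pair, charging an episode to its least visited pair, and regenerating at a reference pair.

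Integrating the exponential of an index against a deviation bound is an idea of Honda and Takemura (2015), who obtained a horizon-free remainder for ordinary bandits. Random thresholds defined from the reward samples are also a known device (Lattimore and Szepesvári, 2020; Lee et al., 2023). What we add is that one threshold serves all policies and all starting pairs at once, so that no exceptional times have to be counted.

Shah et al. (2026) use a similar minimum count for UCB in tree MDPs. Boone and Maillard (2025) and Boone (2025) study regret lower bounds and asymptotically optimal learning in general communicating MDPs.

**Notations** We write $\mathbb I\{A\}$ for the indicator of $A$, and set $\log 0=-\infty$ and $\sup\emptyset=0$. The abbreviation SPMT refers to Saber et al. (2023).

## 2. Problem formulation

The MDP has $S$ states, a finite set $\mathcal C$ of state-action pairs, known transitions $p$, and unknown mean rewards $m:\mathcal C\to\mathbb R$. Its diameter $D$ is the maximum, over two states, of the least expected time needed to travel from the first to the second.

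**Policies** Let $\Pi$ be a finite set of at least two stationary, possibly randomized, policies. Under $\pi$, the pairs form a Markov chain with kernel
$$P_\pi((s,a),(s',a'))=p(s'|s,a)\,\pi(a'|s').$$
If $\overline P_\pi$ denotes its Cesàro limit, the gain of $\pi$ from the pair $c$ is $(\overline P_\pi m)(c)$.

**Assumption 1 (MDP)** *The MDP is communicating. Exactly one policy $\pi^\star\in\Pi$ maximizes the gain from every pair, and it is unichain.*

**Assumption 2 (Rewards)** *Rewards take values in $[0,1]$.*

Let $\rho$ be the gain of $\pi^\star$. As $\pi^\star$ is unichain, the Poisson equation
$$\rho+h=P_{\pi^\star}(m+h) \tag{1}$$
has a solution $h:\mathcal C\to\mathbb R$, unique up to an additive constant (Puterman, 1994, Chapter 8). We set $H=\max h-\min h$.

**Restricted gains** Fix $\eta\ge0$ such that every *target* $C_{c,\pi}=\{b\in\mathcal C:\overline P_\pi(c,b)>\eta\}$ is nonempty. The *restricted gain* of $\pi$ from $c$ is
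$$g_{c,\pi}=\frac{\sum_{b\in C_{c,\pi}}\overline P_\pi(c,b)\,m(b)}{\sum_{b\in C_{c,\pi}}\overline P_\pi(c,b)}. \tag{2}$$
Let $\mathcal V_\pi$ be the set of policies in $\Pi$ that differ from $\pi$ in at most $k$ states, where $k$ is given. Define
$$\gamma=\min_{c,\ \pi\ne\pi^\star}\Big(\max_{\pi'\in\mathcal V_\pi}g_{c,\pi'}-g_{c,\pi}\Big),\qquad \Delta=\min_{c,\ \pi\ne\pi^\star}\big(g_{c,\pi^\star}-g_{c,\pi}\big).$$

**Assumption 3 (Policy-improving neighborhood)** $\gamma>0$.

Under this assumption only $\pi^\star$ can maximize $\pi\mapsto g_{c,\pi}$, and therefore $\gamma\le\Delta\le1$.

SPMT write $\varepsilon_{\mathbf M}(\eta)$ for $\gamma$. They derive its positivity from the condition
$$\eta<\gamma_0/(2S\max m), \tag{3}$$
where $\gamma_0$ is the value of $\gamma$ at $\eta=0$. Their theorem concerns accuracies $0<\varepsilon<\gamma/2$, so Assumption 3 holds whenever that theorem asserts anything.

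**Assumption 4 (No-laziness)** *For all $c$ and $\pi$, the chain $P_\pi$ started anywhere in $C_{c,\pi}$ visits all of $C_{c,\pi}$ within $B$ steps in expectation.*

As for return times, the starting position does not count as a visit. In particular $B\ge|C_{c,\pi}|\ge1$. Throughout, $L=D+2B$.

**The online learning problem** The first pair $c_1$ is given. At time $t$ the learner plays a pair $c_t$ and receives a reward $r_t$. Its regret is
$$\mathcal R(T)=\mathbb E_{\pi^\star}\sum_{t=1}^T m(c_t)-\mathbb E\sum_{t=1}^T m(c_t).$$
Let $N_b(t)$ be the number of visits to $b$ up to time $t$. The *count* of $\pi$ from $c$ is
$$N_{c,\pi}(t)=\min_{b\in C_{c,\pi}}N_b(t).$$
SPMT also assume that $T$ is the end of an episode. Here $T$ is arbitrary, and we do not condition on that event.

We draw all rewards in advance: the $j$-th visit to $b$ pays $Y_{b,j}$, and these variables are independent of each other and of all other randomness (Lattimore and Szepesvári, 2020). Let $\mathcal F_t$ be generated by the *whole* table $(Y_{b,j})$ and by the pairs played and policies selected up to time $t$. Given $\mathcal F_t$, the next state still has law $p(\cdot|c_t)$.

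## 3. Rarely-switching algorithms

**Episodes** In each target $C_{c,\pi}$, fix a *reference pair* maximizing $\overline P_\pi(c,\cdot)$. For a unichain policy the target does not depend on $c$, and we use the same reference pair for all $c$. Multichain policies are thereby treated class by class, as in Appendix G of SPMT. The reference pair of $\pi^\star$ is denoted by $c^\star$.

The first episode starts at time $1$. An episode starting at time $\tau$ consists of steps $\tau+1,\dots,\tau'$ and runs as follows.

1. Select a policy $\pi\in\Pi$, and let $C=C_{c_\tau,\pi}$.
2. If $c_\tau\notin C$, follow a policy of least expected hitting time until a pair of $C$ is played. From then on, follow $\pi$.
3. Stop at the first time $\tau'$ at which the reference pair is played and every pair of $C$ has been visited after time $\tau$. The next episode starts at $\tau'$.

**Lemma 1 (Episode lengths)** *For an episode starting at $\tau$, the following bounds hold in conditional expectation with respect to $(\mathcal F_t)$.*

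*(i) From any stopping time in $[\tau,\tau']$ at which the current pair lies in the target, the episode lasts at most $2B$ more steps.*

*(ii) The episode has length at most $L+1$.*

*(iii) The first time $t\ge\tau$ at which $c_t$ is the reference pair satisfies $t-\tau\le L-1$.*

Call an episode *sub-optimal* if it starts before $T$ and selects a policy other than $\pi^\star$. Let $M_T$ be the number of such episodes.

**Proposition 2 (Regret decomposition)** *For any selection rule,*
$$\mathcal R(T)\le 2L\,\mathbb E[M_T]+L+2H.$$
*If $\Pi$ contains all deterministic stationary policies, then $H\le D$.*

Both statements are proved in Appendix A.

## 4. The IMED-KD strategy

Consider an episode starting at $\tau$, and abbreviate $N_\pi=N_{c_\tau,\pi}(\tau)$. Let $\widehat g_\pi$ be given by (2) with $c=c_\tau$ and with empirical means in place of $m$. Unvisited pairs have empirical mean $0$.

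**a. Empirical best policy** The *leader* $\widehat\pi$ is a maximizer of $\widehat g_\pi$ over $\Pi$.

**b. Informative policy** `IMED-KD` selects a minimizer of the index
$$I(\pi)=2N_\pi(\widehat g_{\widehat\pi}-\widehat g_\pi)^2+\log N_\pi$$
over any subset of $\Pi$ that contains $\mathcal V_{\widehat\pi}$, and hence $\widehat\pi$ itself. Ties are broken arbitrarily.

**Remark 3** *This is the leader used in the proof of SPMT (their Equation (30)). Their Section 4 instead maximizes the unrestricted empirical gain. The two agree when $\eta=0$. Example 3 shows that the regret bound can fail for the second definition.*

## 5. Regret performances

Theorem 13 and Equation (4) of SPMT assert that, for $0<\varepsilon<\gamma/2$,
$$\mathbb E\Big[\max_{c,\ \pi\ne\pi^\star}N_{c,\pi}(T)\Big]\le \frac{(1+\alpha(\varepsilon))\log T}{2\Delta^2}+K_TL, \tag{4}$$
$$\mathcal R(T)\le 2L|\mathcal C|\left(\frac{(1+\alpha(\varepsilon))\log T}{2\Delta^2}+K_TL\right). \tag{5}$$
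Here $\alpha$ is a problem-dependent function that tends to $0$ at $0$, and
$$K_T=\frac{5|\mathcal C|e^{2\varepsilon^2}}{2\varepsilon^2}+|\mathcal C|\Big(1+\kappa_1^{-1}+2\kappa_2\sqrt{\log(\kappa_1T)}\Big)$$
for some constants $\kappa_1,\kappa_2$ that depend only on $\gamma$.

To correct (4), let $\sigma_{c,\pi}$ be the end of the last episode that starts at a time $\tau<T$ with $c_\tau=c$ and selects $\pi$. Set $\sigma_{c,\pi}=1$ if there is no such episode. The count $N_{c,\pi}(\sigma_{c,\pi})$ includes all visits up to that time, whichever policy made them.

**Theorem 4 (Performance bound of `IMED-KD`)** *Under Assumptions 1–4, let $T\ge1$ and $0<\varepsilon<\gamma/2$, and set*
$$\lambda_T=\frac{\log T}{2(\Delta-2\varepsilon)^2}+K,\qquad K=1+|\mathcal C|\Big(\frac1{\varepsilon^2}+\frac6{\gamma^4}\Big).$$
*Then $\mathbb E[M_T]\le|\mathcal C|\lambda_T$, and*
$$\mathbb E\Big[\max_{c,\ \pi\ne\pi^\star}N_{c,\pi}(\sigma_{c,\pi})\Big]\le\lambda_T+2B|\mathcal C|, \tag{6}$$
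$$\mathcal R(T)\le 2L|\mathcal C|\lambda_T+L+2H. \tag{7}$$

**Corollary 5 (Original form of the bounds)** *The regret bound (5) holds, and so does (4) with $N_{c,\pi}(\sigma_{c,\pi})$ in place of $N_{c,\pi}(T)$. One may take $\kappa_1=e$, $\kappa_2=3/\gamma^4$ and*
$$\alpha(\varepsilon)=\frac{\Delta^2}{(\Delta-2\varepsilon)^2}-1+H\,\mathbb I\{H\varepsilon^2>L\}.$$

The last term of $\alpha$ is needed only for (5). It vanishes for small $\varepsilon$, and for every admissible $\varepsilon$ when $\Pi$ contains all deterministic stationary policies. The proofs are in Appendix B.

**Remark 6 (The count at time $T$)** *Suppose that, after time $1$, the pairs of each sub-optimal policy's target are played only in episodes selecting a sub-optimal policy with that same target, as in a bandit. Then the left side of (4) is at most that of (6), so (4) holds as printed.*

## 6. Counterexamples

The proof of (4) in Appendix D.5 of SPMT splits the visits to a pair according to the episode in which they occur. It then discards the visits made in later episodes that have another starting pair or another policy. The first two examples show that these visits matter. All three examples satisfy Assumptions 1–4 and condition (3), and have mean rewards below $1$.

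**Example 1 (The count can be linear).** There are two states. In state 1, action `slow` moves to state 2 with probability $1/9$ and otherwise stays, while action `fast` moves to state 2 surely. The only action of state 2 moves to state 1 with probability $1/9$ and otherwise stays. Action `slow` pays $1/2$ and the others pay $0$. Let $\Pi$ consist of the two deterministic policies, with $k=1$ and $\eta=1/9$.

Policy `slow` has stationary law $(1/2,1/2)$ and gain $1/4$. Policy `fast` has stationary law $(1/10,9/10)$ and gain $0$. Thus $\gamma=\gamma_0=1/4$, and (3) reads $\eta<1/8$.

The target of `fast` is the single pair at state 2. Whatever is played, the next state is 2 with probability at least $1/9$. For every learner, the left side of (4) is therefore at least $(T-1)/9$, while the right side is $O(\log T)$.

**Example 2 (Decreasing $\eta$ does not help).** Two states alternate deterministically. State 1 has actions $0,1$ and state 2 has actions $0,1,2$. The pair $(1,0)$ pays $1/2$ and the others pay $0$. Write $ab$ for the policy that plays $a$ in state 1 and $b$ in state 2. Let $\Pi=\{00,10,11,12\}$, $k=2$ and $0\le\eta<1/8$, so that $\pi^\star=00$ and $\gamma=\gamma_0=\Delta=1/4$.

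Start at $c_1=(2,0)$, take the reference pairs at state 2, and break ties deterministically. The run is then deterministic and each episode is one lap. Every odd $T\ge3$ ends an episode, so SPMT's assumption on the horizon holds too.

Theorem 4 gives $M_T=O(\log T)$. At the last selection of $00$ before $T$, we thus have $N_{00}\ge T/2-O(\log T)$, and minimality of its index gives
$$\log N_{00}\le N_{1b}/8+\log N_{1b}\qquad(b=1,2).$$
Hence $(2,1)$ and $(2,2)$ are each played at least $(8-o(1))\log T$ times. Each of these plays follows a play of $(1,1)$, and $(2,0)$ is played linearly often. The count of policy $10$ at time $T$ is therefore at least $(16-o(1))\log T$. For small $\varepsilon$, this eventually exceeds the bound $8(1+\alpha(\varepsilon))\log T+O(\sqrt{\log T})$ in (4).

**Example 3 (The unrestricted leader can have linear regret).** Add to Example 1 a self-loop `stay` at state 1, together with the corresponding policy. Let `stay` pay $1/20$, let `fast` pay a Bernoulli reward of mean $1/20$, and let the other rewards be $0$. Then `stay` is optimal, and (3) reads $\eta<9/40$.

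Let the leader maximize the unrestricted empirical gain, break index ties against `fast`, and start at $c_1=(1,\texttt{fast})$. With probability $1/20$ we have $r_1=1$. On this event, until `fast` is played again, its unrestricted empirical gain is $1/10$, so it is the leader. Its restricted empirical gain is $0$.

Policy `slow` also has restricted empirical gain $0$, and its target contains that of `fast`. Its index is therefore no larger, and `fast` is never played again. Meanwhile `stay` is selected only while its count is at most $200\log T$, and is played once per selection. No pair has mean reward above $\rho=1/20$, so the regret is at least $T/400-O(\log T)$.

## 7. Conclusion

The logarithmic regret of `IMED-KD` follows from a pathwise cap on the counts at selection times, Hoeffding's maximal inequality and a telescoping sum. The same cap gives the corrected count bound, with a remainder independent of the horizon. We have not tried to optimize the dependence of this remainder on $\gamma$.

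## References

P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *UAI*, 2009.

V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.

V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *J. Mach. Learn. Res.*, 16:3721–3756, 2015.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11:1563–1600, 2010.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

J. Lee, J. Honda, and M. Sugiyama. Thompson exploration with best challenger rule in best arm identification. In *ACML*, PMLR 222, 2023.

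O.-A. Maillard. Boundary crossing probabilities for general exponential families. *Math. Methods Stat.*, 27(1):1–31, 2018.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

H. Saber, P. Ménard, and O.-A. Maillard. Indexed minimum empirical divergence for unimodal bandits. In *NeurIPS*, 2021. arXiv:2112.01452.

H. Saber, F. Pesquerel, O.-A. Maillard, and M. S. Talebi. Logarithmic regret in communicating MDPs: Leveraging known dynamics with bandits. In *ACML*, PMLR 222:1167–1182, 2023.

A. Shah, R. Anandanarayanan, S. Moharir, and S. Kalyanakrishnan. On-line learning in tree MDPs by treating policies as bandit arms. In *AAMAS*, 2026. arXiv:2605.04979.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## Appendix A. Episode lengths and regret decomposition

**Proof of Lemma 1.** From a pair of the target, covering the target afresh takes at most $B$ expected steps and ends inside the target. Reaching the reference pair takes at most $B$ more, and the episode has ended by then. This proves (i).

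The target is reached within $D+1$ expected steps, since one can travel to the state of one of its pairs and then play that pair. Together with (i), this proves (ii).

If the target is a singleton, the reference pair is reached within $D+1\le L-1$ expected steps. Otherwise $B\ge2$, and it is reached within $D+1+B\le L-1$ expected steps. This proves (iii). □

**Proof of Proposition 2.** Call a step $t\in\{2,\dots,T\}$ *regular* if its episode, started at $\tau$, selects $\pi^\star$ and $c^\star\in\{c_\tau,\dots,c_{t-1}\}$. This event belongs to $\mathcal F_{t-1}$. On it the learner follows $\pi^\star$, so (1) gives
$$\mathbb E[\rho-m(c_t)\mid\mathcal F_{t-1}]=\mathbb E[h(c_t)-h(c_{t-1})\mid\mathcal F_{t-1}].$$
The regular steps of a completed episode lead from $c^\star$ to $c^\star$, so their increments of $h$ cancel. Those of an episode cut at $T$ sum to at most $H$. The same telescoping shows that $\mathbb E_{\pi^\star}\sum_{t=2}^T(m(c_t)-\rho)\le H$. Since $\rho-m\le1$,
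$$\mathcal R(T)\le 2H+\mathbb E[\text{number of irregular steps}].$$

An irregular step lies either in a sub-optimal episode, or on the way to $c^\star$ in an episode that selects $\pi^\star$ and has $c_\tau\ne c^\star$. An episode of the second kind is the first episode or follows a sub-optimal one, so there are at most $M_T+1$ of them. The kind of an episode is known when it starts. By Lemma 1(ii) and (iii), the expected number of irregular steps is thus at most
$$(L+1)\,\mathbb E[M_T]+(L-1)\big(\mathbb E[M_T]+1\big)\le 2L\,\mathbb E[M_T]+L.$$

The bound $H\le D$ is classical (Bartlett and Tewari, 2009; Jaksch et al., 2010), and we recall the argument. In a finite communicating MDP, the optimality equation
$$\rho'+v(s)=\max_a\{m(s,a)+(pv)(s,a)\},\qquad (pv)(s,a)=\sum_{s'}p(s'|s,a)v(s'),$$
has a solution, and a deterministic policy attaining the maxima has the optimal gain $\rho'$ from every state (Puterman, 1994, Chapters 8–9). If $\Pi$ contains this policy, it is $\pi^\star$ by uniqueness, and $h=pv$ solves (1). Moreover $v(s)\ge(pv)(s,a)-1$ for every $a$. Optional stopping along a fastest route from $s$ to $s'$ gives $v(s)\ge v(s')-D$, and so $H\le D$. □

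## Appendix B. Finite time analysis of IMED-KD

### B.1. A pathwise cap on the counts

Let $\delta=\gamma/2$, and let $X_{b,j}=m(b)-\frac1j\sum_{i\le j}Y_{b,i}$ be the amount by which $j$ samples underestimate $m(b)$. Define
$$U=\sup\{j\ge1:\ |X_{b,j}|\ge\varepsilon\text{ for some }b\in\mathcal C\},$$
$$W=\sum_{b\in\mathcal C}\sum_{j\ge1}j\,e^{2j(X_{b,j}-\delta)^2}\,\mathbb I\{X_{b,j}\ge\delta\},$$
$$\Lambda=1+\left\lfloor\max\Big\{\frac{\log T}{2(\Delta-2\varepsilon)^2},\ U,\ W\Big\}\right\rfloor .$$
These variables depend only on the reward table.

**Lemma 7 (Cap)** *If an episode starts at $\tau<T$ and selects $\pi\ne\pi^\star$, then $N_{c_\tau,\pi}(\tau)<\Lambda$.*

**Proof.** Drop $c_\tau$ from the notation and put $n=N_\pi$. We may assume $n>U$, so that $n\ge1$. As the leader is a candidate,
$$\log n\le I(\pi)\le I(\widehat\pi)=\log N_{\widehat\pi}\le\log T. \tag{8}$$
Thus every pair in the targets of $\pi$ and $\widehat\pi$ has more than $U$ samples. Averaging over these targets gives $|\widehat g_\pi-g_\pi|<\varepsilon$ and $|\widehat g_{\widehat\pi}-g_{\widehat\pi}|<\varepsilon$.

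*Case $\widehat\pi=\pi^\star$.* Here $\widehat g_{\widehat\pi}-\widehat g_\pi\ge\Delta-2\varepsilon>0$. So (8) gives $2n(\Delta-2\varepsilon)^2\le\log T$, and $n<\Lambda$.

*Case $\widehat\pi\ne\pi^\star$.* By the definition of $\gamma$, some $\pi'\in\mathcal V_{\widehat\pi}$ satisfies
$$g_{\pi'}\ge g_{\widehat\pi}+\gamma\ge\widehat g_{\widehat\pi}+\delta.$$
As $\pi'$ is a candidate, $I(\pi')\ge\log n\ge0$, and in particular $N_{\pi'}\ge1$.

Let $u=\widehat g_{\widehat\pi}-\widehat g_{\pi'}\ge0$, so that $g_{\pi'}-\widehat g_{\pi'}\ge\delta+u$. The left side is a convex combination of the errors $X_{b,N_b(\tau)}$ over the target of $\pi'$. Hence some pair $b$, with $j=N_b(\tau)\ge N_{\pi'}$, has $X_{b,j}\ge\delta+u$. It follows that
$$n\le e^{I(\pi')}=N_{\pi'}\,e^{2N_{\pi'}u^2}\le j\,e^{2j(X_{b,j}-\delta)^2}\le W<\Lambda.\qquad\square$$

### B.2. Expectation of the cap

**Lemma 8** $\mathbb E[\Lambda]\le\lambda_T$.

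**Proof.** We use Hoeffding's maximal inequality: for $x>0$, $n\ge1$ and either sign,
$$\mathbb P(\exists j\ge n:\ \pm X_{b,j}\ge x)\le e^{-2nx^2}. \tag{9}$$
To recall its proof, a variable $Y\in[0,1]$ satisfies $\mathbb Ee^{\theta(\mathbb EY-Y)}\le e^{\theta^2/8}$ for all real $\theta$ (Hoeffding, 1963). So $\exp(\pm4xjX_{b,j}-2jx^2)$ is a nonnegative supermartingale in $j$, started at $1$. On the event in (9) it reaches $e^{2nx^2}$, which has probability at most $e^{-2nx^2}$ (Ville, 1939).

Summing (9) gives
$$\mathbb E[U]=\sum_{n\ge1}\mathbb P(U\ge n)\le2|\mathcal C|\sum_{n\ge1}e^{-2n\varepsilon^2}\le\frac{|\mathcal C|}{\varepsilon^2}.$$
For $X=X_{b,j}$, integrating the tail bound (9) gives
$$\begin{aligned}
\mathbb E\big[e^{2j(X-\delta)^2}\mathbb I\{X\ge\delta\}\big]
&=\mathbb P(X\ge\delta)+\int_0^\infty4ju\,e^{2ju^2}\,\mathbb P(X\ge\delta+u)\,du\\
&\le e^{-2j\delta^2}\Big(1+\int_0^\infty4ju\,e^{-4j\delta u}\,du\Big)
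=e^{-2j\delta^2}\Big(1+\frac1{4j\delta^2}\Big).
\end{aligned}$$
For $a>0$ we have $\sum_{j\ge1}e^{-aj}\le1/a$ and $\sum_{j\ge1}je^{-aj}=(2\sinh(a/2))^{-2}\le1/a^2$. Taking $a=2\delta^2$,
$$\mathbb E[W]\le|\mathcal C|\Big(\frac1{4\delta^4}+\frac1{8\delta^4}\Big)=\frac{6|\mathcal C|}{\gamma^4}.$$
Bounding the maximum in $\Lambda$ by a sum completes the proof. □

### B.3. Proofs of the main results

**Proof of Theorem 4.** To each sub-optimal episode, starting at $\tau$, attach a pair $b$ of its target that is least visited at time $\tau$. By Lemma 7, $N_b(\tau)\in\{0,\dots,\Lambda-1\}$. The episode visits $b$, so no two episodes receive the same label $(b,N_b(\tau))$. Hence $M_T\le|\mathcal C|\Lambda$. Lemma 8 gives $\mathbb E[M_T]\le|\mathcal C|\lambda_T$, and Proposition 2 gives (7).

For (6), let $t_b$ be the time of the $\Lambda$-th visit to $b$. It is a stopping time, because every $\mathcal F_t$ contains the reward table. If $t_b$ is a step of an episode whose target contains $b$, let $O_b$ be the number of steps of that episode after $t_b$. Otherwise let $O_b=0$. Lemma 1(i) gives $\mathbb E[O_b]\le2B$.

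A sub-optimal episode with attached pair $b$ starts with $N_b<\Lambda$, so it ends with $N_b\le\Lambda+O_b$. The count of its policy is at most $N_b$. Since also $N_{c,\pi}(1)\le1\le\Lambda$,
$$\max_{c,\ \pi\ne\pi^\star}N_{c,\pi}(\sigma_{c,\pi})\le\Lambda+\sum_{b\in\mathcal C}O_b .$$
Taking expectations proves (6). □

**Proof of Corollary 5.** Without the last term of $\alpha$, the coefficients of $\log T$ in (4) and (5) equal those in (6) and (7). With the stated $\kappa_1,\kappa_2$, and since $\varepsilon<1/2$,
$$K_T\ge|\mathcal C|\Big(\frac5{2\varepsilon^2}+1+\frac6{\gamma^4}\Big)\ge K+|\mathcal C|\Big(1+\frac1{\varepsilon^2}\Big).$$
As $L\ge2B\ge2$, this yields $K_TL\ge K+2B|\mathcal C|$. So (6) implies the corrected form of (4).

It also yields
$$2L|\mathcal C|\cdot K_TL\ge2L|\mathcal C|K+L+2L/\varepsilon^2,$$
so (7) implies (5) when $H\varepsilon^2\le L$. Otherwise, the last term of $\alpha$ adds $L|\mathcal C|H\log T/\Delta^2$ to the right side of (5). For $T\ge2$ this is at least $2H$, because $L\ge2$, $|\mathcal C|\ge2$ and $\Delta\le1$. For $T=1$ the regret is zero. □
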